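\documentclass[a4paper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\K}{\mathcal{K}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\title{Hidden Exploration Bases: \\ the Price of Efficiency in Bandit Linear Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Polynomial-time algorithms for bandit linear optimization attain regret $\tilde O(D\sqrt T)$ over any convex set in $\reals^D$, which is optimal for the hardest sets. We show that they cannot be optimal for the set at hand. There are convex sets of minimax regret $\tilde O(\sqrt{DT})$ on which every oracle-efficient learner suffers regret $\Omega(D\sqrt T)$. This remains true if the learner is handed an exploration basis, or any other polynomial-size summary of the set, computed with unlimited resources. Up to logarithms, the gap is the largest possible for sets lying in an affine hyperplane, as ours do.

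A polynomial gap persists without oracles. We give explicit convex sets that admit polynomial-time linear optimization and have minimax regret $\tilde O(D^{3/4+\eps}\sqrt T)$, on which regret $o(D\sqrt T)$ is as hard as factoring. When the set is part of the input, coming within a factor $D^{1/4-\eps}$ of the minimax regret is NP-hard.
\end{abstract}

\section{Introduction}

A learner who observes only the outcome of her own action has to spend some of her actions on gathering information. Which actions serve this purpose best is a geometric question, and progress on linear bandits has largely come from better answers to it. Awerbuch and Kleinberg \cite{AK08} explore with barycentric spanners. Abernethy, Hazan and Rakhlin \cite{AHR12} use the ellipsoids of a self-concordant barrier, and Bubeck, Cesa-Bianchi and Kakade \cite{BCK12} use the contact points of the John ellipsoid. Hazan, Karnin and Meka \cite{HKM13} introduced volumetric spanners. They could not compute exact ones for a general convex set, but they showed that an approximate version suffices for an efficient algorithm whose regret is nearly optimal in the worst case.

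These results suggest that whenever one can optimize over a set efficiently, one can also explore it efficiently at no statistical cost. In this paper we show that this is false. A convex set can contain an excellent exploration basis that no efficient procedure will find, and missing it can cost the entire difference between the easiest and the hardest problems of the given dimension.

\paragraph{Bandit Linear Optimization}
In bandit linear optimization (BLO) a learner picks points $y_1,\dots,y_T$ in a compact convex set $\K\subseteq\reals^D$, and after round $t$ observes only her loss $\ell_t^\top y_t$. The vectors $\ell_t$ are fixed in advance, subject to $|\ell_t^\top y|\le1$ for all $y\in\K$. The \emph{regret} of a learner on $\K$ is
\[
\sup_{\ell_1,\dots,\ell_T}\Big(\E\sum_{t}\ell_t^\top y_t-\min_{y\in\K}\sum_t\ell_t^\top y\Big).
\]
The \emph{minimax regret} $R_T(\K)$ is its infimum over all learners, efficient or not.

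The algorithm of \cite{HKM13} has regret $O(D\sqrt{T\log T})$ on every set, and some sets require $\Omega(D\sqrt T)$ \cite{DHK07,RT10,Sha15}. Many sets are much easier, and for these, efficient algorithms with better rates have been found one family at a time. Examples include the Euclidean ball \cite{BCK12}, the $\ell_p$ balls with $p\le2$ \cite{BCL18}, paths in acyclic graphs \cite{MFJRF25} and subsets of a given size \cite{BCC26}. It is natural to ask for one efficient algorithm whose regret is close to $R_T(\K)$ for every $\K$. We rule this out, and we also rule out the weaker hope of a separate efficient algorithm for each set.

Gaps between efficient and unrestricted learners are known elsewhere, for example in PAC learning \cite{DGR99}. The closest result in online learning is that of Hazan and Koren \cite{HK16}, who show that an optimization oracle does not allow learning with $N$ experts in time polylogarithmic in $N$. Viewed as a linear problem theirs has dimension $N$, and time polynomial in the dimension suffices to solve it optimally. We allow the learner that much time and far more. We are not aware of an earlier separation for BLO in this regime.

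\subsection{Sets Given by an Oracle}

An exploration basis is computed once, before play begins. We therefore let the learner preprocess the set without any restriction on time.

\begin{definition}
A learner is \emph{$Q$-bounded} if its only information about $\K$ consists of a string of $Q$ bits, which may be any measurable function of $\K$, and the answers to at most $Q$ calls to a linear optimization oracle for $\K$. Its computation is otherwise unlimited.
\end{definition}

\begin{theorem}\label{thm:oracle}
Let $d\ge2$, $k$ and $T$ be integers with $d^4\le T\le2^k$ and $k\le d/8$, and let $D=d+2k+1$. There is a family of convex sets in $\reals^D$ such that
\begin{enumerate}
\item every set in the family has $R_T(\K)=O(k\sqrt{DT})$;
\item every $2^k$-bounded learner has regret more than $D\sqrt T/1000$ on some set in the family.
\end{enumerate}
\end{theorem}

For any polynomial horizon $T\ge d^4$ and any polynomial bound on the learner we may take $k=O(\log D)$. The theorem then separates $\tilde O(\sqrt{DT})$ from $\Omega(D\sqrt T)$. It also covers weak membership and separation oracles, which can be simulated with polynomial overhead \cite{GLS88}.

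Like the simplex and flow polytopes, our sets lie in an affine hyperplane that misses the origin. Every such set that spans $\reals^D$ has $R_T(\K)=\Omega(\sqrt{DT/\log T})$; see Appendix~\ref{app:lower}. The algorithm of \cite{HKM13} is thus always within a factor $O(\sqrt D\log T)$ of the minimax regret on these sets. By Theorem~\ref{thm:oracle}, no oracle-efficient algorithm improves on this factor by more than logarithms.

\subsection{Explicit Sets}

An oracle lower bound leaves open that a learner could do better by inspecting the description of the set. The next theorem concerns one fixed sequence of sets, fully known to the designer of the algorithm. Recall that a \emph{total search problem} is a polynomial-time checkable relation in which every instance has a solution of polynomial length. Finding the prime factorization of an integer is an example.

\begin{theorem}\label{thm:explicit}
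Fix $\eps\in(0,1/4)$ and a total search problem. There are convex sets $\K_n\subseteq\reals^D$, with $n\le D\le\mathrm{poly}(n)$, such that
\begin{enumerate}
\item one deterministic polynomial-time algorithm optimizes linear functions over all the $\K_n$;
\item $R_T(\K_n)=O(D^{3/4+\eps}\sqrt{T\log T})$ for all $T\ge D$;
\item if a randomized polynomial-time learner has regret at most $D\sqrt T/1000$ on $\K_n$ at horizon $T=D^3$ for all large $n$, then the search problem can be solved in randomized polynomial time.
\end{enumerate}
\end{theorem}

If the set is part of the input, the assumption can be weakened.

\begin{theorem}\label{thm:np}
Fix $\eps\in(0,1/4)$, and consider convex sets $\K\subseteq\reals^D$ presented by a polynomial-time linear optimization program. Let $T=D^3$. It is NP-hard to approximate $R_T(\K)$ within a factor $D^{1/4-\eps}$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time learner has regret at most $D^{1/4-\eps}R_T(\K)$ on all such sets.
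\end{theorem}

The exponent $1/4$ in these two theorems falls short of the exponent $1/2$ in Theorem~\ref{thm:oracle}, and we do not know whether it can be raised that far. The construction also shows that exact volumetric spanners of nearly linear size cannot be computed for general convex sets (Corollary~\ref{cor:spanner}), so some relaxation of the kind used in \cite{HKM13} is necessary.

Several ingredients come from earlier work. A ball with a hidden spike is the hard instance of Brieden et al.\ \cite{BGKKLS01} for approximating the diameter, and Eisenbrand et al.\ \cite{ERRS26} note its consequence for ellipsoidal rounding. That a translated ball has regret of order $D\sqrt T$ is due to \cite{RT10,Sha15}. Dobzinski and Vondr\'ak \cite{DV12} used list-decodable codes to turn oracle lower bounds into NP-hardness. Our starting point is that adding spikes to a ball, although it enlarges the class of competitors, makes the bandit problem much \emph{easier}. Hiding the spikes then gives a separation.

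\subsection{Structure of the paper}

Section~\ref{sec:prelims} collects the known results that we use, and Section~\ref{sec:sets} defines the sets. Section~\ref{sec:upper} shows that a learner who knows the spikes has small regret, and Section~\ref{sec:lower} shows that a learner with small regret must locate one. We hide the spikes from an oracle in Section~\ref{sec:oracle}, and behind a search problem in Section~\ref{sec:explicit}.

\section{Preliminaries}\label{sec:prelims}

We write $\|\cdot\|$ for the Euclidean norm and $\ball$ for the unit ball of $\reals^d$. For symmetric matrices, $A\preceq C$ means that $C-A$ is positive semi-definite. If $0\preceq A\preceq C$ and $C$ is invertible, then the eigenvalues of $C^{-1/2}AC^{-1/2}$ lie in $[0,1]$, and so
\begin{equation}\label{eq:rank}
\Tr(AC^{-1})\le\operatorname{rank}(A).
\end{equation}

\subsection{Volumetric Spanners}

For a finite multiset $S=\{v_1,\dots,v_s\}$ let $\mE(S)=\{\sum_i\alpha_iv_i:\sum_i\alpha_i^2\le1\}$. A \emph{volumetric spanner} of $\K$ is a multiset $S\subseteq\K$ with $\K\subseteq\mE(S)$. If $\K$ spans the space, this says that $y^\top(\sum_iv_iv_i^\top)^{-1}y\le1$ for all $y\in\K$.

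\begin{theorem}[\cite{HKM13}]\label{thm:hkm}
Every compact subset of $\reals^D$ has a volumetric spanner with at most $12D$ points.
\end{theorem}

\subsection{Measure Concentration}

\begin{lemma}[see \cite{Ball97}]\label{lem:cap}
If $w\in\reals^d$ is a unit vector and $v$ is uniform on the unit sphere, then $\Pr[|v^\top w|\ge t]\le2e^{-dt^2/2}$ for all $t\ge0$.
\end{lemma}

\subsection{List Decoding}

We use the weighted form of the Guruswami--Sudan algorithm.

\begin{theorem}[\cite{GS99}]\label{thm:gs}
Let $W$ assign non-negative integer weights to $\F_q\times\F_q$, and let $1\le m<q$. All polynomials $f$ over $\F_q$ of degree at most $m$ with
\[
\sum_{t\in\F_q}W(t,f(t))>\Big(m\sum_{t,b}W(t,b)^2\Big)^{1/2}
\]
can be listed deterministically in time polynomial in $q$ and $\sum_{t,b}W(t,b)$.
\end{theorem}

\section{Spiked Sets}\label{sec:sets}

Fix integers $1\le n<d$ and a length $1\le L\le\sqrt d$. Let $D=1+n+d$, so that $D\le2d$. A \emph{frame} is an orthonormal basis $V$ of $\reals^d$, and its \emph{spikes} are the $2d$ points $\pm Lv$ with $v\in V$. A \emph{label} is a vector $a\in\{\pm1\}^n$.

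\begin{definition}
Assign to each label $a$ a finite set $\V_a$ of frames. The \emph{fiber} $F_a$ is the convex hull of $\ball$ and the spikes of all frames in $\V_a$. The corresponding \emph{spiked set} is
\[
\K=\conv\{(1,a,x):a\in\{\pm1\}^n,\ x\in F_a\}\subseteq\reals^D .
\]
It is \emph{complete} if every $\V_a$ is non-empty.
\end{definition}

The first coordinate lets the adversary add noise to every observation. The label coordinates let it confine the learner to a fiber of its choice. Inside a fiber, the spikes are $L$ times longer than the points of the ball, and so carry $L^2$ times more information. Nevertheless, they affect few optimization queries.

\begin{definition}
A vector $w\ne0$ \emph{hits} a frame $V$ if $L|v^\top w|\ge\|w\|$ for some $v\in V$.
\end{definition}

\begin{lemma}\label{lem:opt}
To maximize a linear function $(c_0,c,w)$ over a spiked set, it suffices to know the pairs $(a,V)$ with $V\in\V_a$ such that $w$ hits $V$.
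\end{lemma}
\begin{proof}
The best point $(1,a,x)$ with $x\in\ball$ has value $c_0+\|c\|_1+\|w\|$, and can be chosen without reference to the frames. A point $(1,a,u)$, where $u$ is a spike, is strictly better only if $u^\top w>\|w\|$. In that case $w$ hits the frame of $u$.
\end{proof}

Our oracles follow this proof: they return the point with $x\in\ball$ unless a spike is strictly better, and break other ties by a fixed rule.

Given a label $a^*$, put $\beta(a)=(n-a^\top a^*)/2$ for $a\in[-1,1]^n$. This affine function vanishes at $a^*$ and is at least $1$ at every other label.

\begin{definition}
A point $(1,a,x)\in\K$ is a \emph{discovery} for $a^*$ if $\|x\|>1+L\beta(a)$.
\end{definition}

\begin{lemma}\label{lem:discovery}
If $(1,a,x)$ is a discovery for $a^*$, then $x$ hits a frame in $\V_{a^*}$.
\end{lemma}
\begin{proof}
Write the point as a convex combination of points from the fibers, and let $\lambda$ be the total weight on labels other than $a^*$. Then $\lambda\le\beta(a)$. Let $w=x/\|x\|$. If $x$ hits no frame in $\V_{a^*}$, then $w^\top u\le1$ on $F_{a^*}$, while $w^\top u\le L$ on every fiber. Hence $\|x\|=w^\top x\le1+L\lambda\le1+L\beta(a)$.
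\end{proof}

\section{Learning with the Spikes}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Let $\K$ be a complete spiked set, let $M=\sum_a|\V_a|$, and let $\Lambda=\log((2d+1)M(T+1))$. Then
\[
R_T(\K)\le29\,\frac dL\sqrt{\Lambda T}.
\]
\end{theorem}

The algorithm is exponential weights with two kinds of experts. There is a \emph{spike expert} for each point $(1,a,u)$ with $u$ a spike of a frame in $\V_a$, and a \emph{ball expert} for each label. Since $M\ge2^n$, there are at most $(2d+1)M$ experts.

A ball expert represents a whole copy of $\ball$ through the potential that \cite{BCK12} use for the centered ball,
\[
\psi(\theta)=\|\theta\|-\log(1+\|\theta\|),\qquad
\nabla\psi(\theta)=\frac{\theta}{1+\|\theta\|},\qquad
\nabla^2\psi(\theta)\preceq\frac{I_d}{1+\|\theta\|}.
\]
As in their algorithm, the distance of $\nabla\psi$ from the sphere is spent on exploration. Here it is spent on spikes carrying the expert's own label, which leaves her expected action unchanged. Let $\Pi:\reals^D\to\reals^d$ denote the projection onto the last $d$ coordinates.

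\begin{algorithm}[h!]
\caption{Exponential weights with spike exploration}\label{alg:main}
\begin{algorithmic}[1]
\STATE Input: $\eta,\gamma$, a volumetric spanner $S$ of $\K$ with $|S|\le12D$, and a frame $V_a\in\V_a$ for each $a$.
\STATE $\Theta_1=0\in\reals^D$.
\FOR{$t=1$ to $T$}
\STATE Let $z=\nabla\psi(\Pi\Theta_t)$ and $g=1-\|z\|$.
\STATE Give spike expert $(1,a,u)$ the weight $\exp(\Theta_t^\top(1,a,u))$.
\STATE Give ball expert $a$ the weight $\exp(\Theta_t^\top(1,a,0)+\psi(\Pi\Theta_t))$.
\STATE With probability $\gamma$, let $y_t$ be uniform in $S$. Otherwise draw an expert with probability proportional to her weight, and let $y_t$ be her action. A spike expert plays her point. Ball expert $a$ plays $(1,a,z/\|z\|)$ with probability $\|z\|$, and with probability $g$ plays $(1,a,u)$ for a uniformly random spike $u$ of $V_a$.
\STATE Let $C_t=\E[y_ty_t^\top]$, conditionally on the past.
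\STATE Observe $\ell_t^\top y_t$. Set $h_t=-\eta(\ell_t^\top y_t)C_t^{-1}y_t$ and $\Theta_{t+1}=\Theta_t+h_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

We take $\gamma=48D\eta$ and assume for now that $\gamma\le1/2$. Fix a round and condition on the past. Let $W_t$ be the total weight, $p_i$ the normalized weight of expert $i$, and $P$ the sum of $p_i$ over the ball experts. Let $\mu_i$ be the expected action of expert $i$, which for ball expert $a$ is $(1,a,z)$. Put $\bar y_t=\sum_ip_i\mu_i$.

\begin{lemma}\label{lem:step}
\[
\log\frac{W_{t+1}}{W_t}\le h_t^\top\bar y_t+2\sum_ip_i(h_t^\top\mu_i)^2+2Pg\|\Pi h_t\|^2 .
\]
\end{lemma}
\begin{proof}
The set $\K$ spans $\reals^D$, and $C_t\succeq\frac{\gamma}{12D}\sum_{v\in S}vv^\top$. So $y^\top C_t^{-1}y\le12D/\gamma$ for all $y\in\K$. By Cauchy--Schwarz, $|h_t^\top y|\le12D\eta/\gamma=1/4$ on $\K$. Applying this to the points $(1,a,\pm x)$ with $x\in\ball$ gives $\|\Pi h_t\|\le1/4$.

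We have $g=1/(1+\|\Pi\Theta_t\|)$. Hence $\nabla^2\psi\preceq2gI_d$ on the segment from $\Pi\Theta_t$ to $\Pi\Theta_{t+1}$, and
\[
\psi(\Pi\Theta_{t+1})\le\psi(\Pi\Theta_t)+z^\top\Pi h_t+g\|\Pi h_t\|^2 .
\]
The weight of expert $i$ is therefore multiplied by at most $e^{\alpha_i+b_i}$. Here $\alpha_i=h_t^\top\mu_i$, and $b_i$ equals $g\|\Pi h_t\|^2$ for a ball expert and $0$ for a spike expert. Since $|\alpha_i|\le1/4$ and $0\le b_i\le1/16$,
\[
e^{\alpha_i+b_i}\le1+\alpha_i+b_i+(\alpha_i+b_i)^2\le1+\alpha_i+2\alpha_i^2+2b_i .
\]
Average with the weights $p_i$ and use $\log(1+x)\le x$.
\end{proof}

\begin{lemma}\label{lem:variance}
Conditionally on the past, $\E h_t=-\eta\ell_t$, and
\[
\E\sum_ip_i(h_t^\top\mu_i)^2\le2\eta^2D,\qquad Pg\,\E\|\Pi h_t\|^2\le2\eta^2\frac{d^2}{L^2}.
\]
\end{lemma}
\begin{proof}
The first claim follows from the definition of $C_t$. Since $|\ell_t^\top y_t|\le1$, we also have $\E[h_th_t^\top]\preceq\eta^2C_t^{-1}$. We claim that
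\[
C_t\succeq\frac12\sum_ip_i\mu_i\mu_i^\top
\qquad\text{and}\qquad
C_t\succeq\frac{PgL^2}{2d}\,\Pi^\top\Pi .
\]
The first inequality holds because the second moment of an expert's action dominates the square of its mean. For the second, a ball expert is drawn and plays a spike with probability at least $Pg/2$. Given her label, that spike has mean zero and second moment $(L^2/d)I_d$. So the second moment of her action is block diagonal and dominates $(L^2/d)\Pi^\top\Pi$. The two matrices on the right have rank at most $D$ and $d$ respectively, and \eqref{eq:rank} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The best fixed action $y^*$ may be taken to be the point of a spike expert, or a point $(1,a,x)$ with $a$ a label and $x\in\ball$. We have $\psi(\theta)\ge\theta^\top x-\log(1+\|\theta\|)$ and $\|\Pi\Theta_{T+1}\|\le T/4$. In both cases, therefore,
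\[
\log W_{T+1}\ge\Theta_{T+1}^\top y^*-\log(T+1).
\]
Also $W_1\le(2d+1)M$. Sum Lemma~\ref{lem:step} over $t$, apply Lemma~\ref{lem:variance}, and use $D\le2d^2/L^2$:
\[
\eta\,\E\sum_t\ell_t^\top(\bar y_t-y^*)\le\Lambda+12\eta^2T\frac{d^2}{L^2}.
\]
Playing from $S$ adds at most $2\gamma T\le192\eta Td^2/L^2$ to the regret. The regret is thus at most
\[
\frac\Lambda\eta+204\,\eta T\frac{d^2}{L^2}.
\]
Choose $\eta$ to make the two terms equal, and note that $2\sqrt{204}<29$. If this choice gives $\gamma>1/2$, then the bound exceeds $4\gamma T>2T$ and holds for any learner.
\end{proof}

\section{Learning without the Spikes}\label{sec:lower}

We now show that a learner with small regret makes a discovery, for whichever label we ask for. Fix a label $a^*$ and a horizon $T\ge(ndL^2)^2$, and put
\[
r=\frac{d}{16\pi\sqrt T}\le\frac1{4nL^2},\qquad\Delta=\frac r{\sqrt d}.
\]
Draw $\theta$ uniformly from $[-\Delta,\Delta]^d$. Independently, draw $\xi_1,\dots,\xi_T$ i.i.d.\ with density $f(\xi)=4\cos^2(2\pi\xi)$ on $[-1/4,1/4]$. The \emph{test losses} for $a^*$ are
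\[
\ell_t=\Big(\xi_t,\ -\frac{a^*}{4n},\ \theta\Big).
\]
They are legal, since $|\ell_t^\top y|\le1/4+1/4+rL\le1$ on $\K$. Their distribution does not depend on the frames.

\begin{theorem}\label{thm:lower}
Let $\K$ be a spiked set and $T\ge(ndL^2)^2$. Suppose that a learner has regret at most $d\sqrt T/500$ on $\K$. Then for every label $a^*$, when run against the test losses for $a^*$, it plays a discovery for $a^*$ with probability at least $1/(8L)$.
\end{theorem}

Compared with the fixed action $(1,a^*,-\theta/\|\theta\|)$, the action $(1,a_t,x_t)$ has excess loss
\[
\rho_t=\frac{\beta(a_t)}{2n}+\theta^\top x_t+\|\theta\| .
\]
The main step is to show that spikes with other labels, although informative, are too expensive to help.

\begin{lemma}\label{lem:nodiscovery}
A learner that never plays a discovery for $a^*$ has $\E\sum_t\rho_t\ge rT/4$.
\end{lemma}
\begin{proof}
By conditioning on its coins we may assume that the learner is deterministic. Write $\beta_t=\beta(a_t)$, and let $\bar x_t$ be the point of $\ball$ nearest to $x_t$. Then $\|x_t-\bar x_t\|\le L\beta_t$. Since $\|\theta\|L\le1/(4n)$,
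\begin{equation}\label{eq:split}
\rho_t\ge\frac{\beta_t}{4n}+\big(\theta^\top\bar x_t+\|\theta\|\big),
\end{equation}
and both terms on the right are non-negative. If $\E\sum_t\beta_t\ge T/L^2$, the first term alone gives $\E\sum_t\rho_t\ge rT$. So assume otherwise. From $\|x_t\|\le\min\{L,1+L\beta_t\}$ we get $\|x_t\|^2\le2+2L^2\beta_t$, and hence
\begin{equation}\label{eq:energy}
\E\sum_t\|x_t\|^2\le4T .
\end{equation}

Given $\theta$, the observed losses $o=(o_1,\dots,o_T)$ have density
\[
p_\theta(o)=\prod_sf\Big(o_s+\frac{a_s^\top a^*}{4n}-\theta^\top x_s\Big),
\]
where $a_s$ and $x_s$ are functions of $o_1,\dots,o_{s-1}$. Extended by zero, $f$ is continuously differentiable on $\reals$. So $p_\theta(o)$ is continuously differentiable in $\theta$, and its gradient vanishes wherever it does. Thus $\nabla_\theta p_\theta=p_\theta G$, where
\[
G=-\sum_s\frac{f'(\xi_s)}{f(\xi_s)}\,x_s .
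\]
We have $\int f'=0$ and $\int(f')^2/f=16\pi^2$. The terms of $G$ are therefore martingale differences, and \eqref{eq:energy} gives $\E\|G\|^2\le64\pi^2T$.

For any continuously differentiable $\phi$, integration by parts gives
\[
\int_{-\Delta}^{\Delta}u\,\phi(u)\,du=\int_{-\Delta}^{\Delta}\frac{\Delta^2-u^2}2\,\phi'(u)\,du .
\]
Apply this to $p_\theta(o)$ in each coordinate of $\theta$. As $\bar x_t$ is a function of $o$ of norm at most one,
\[
\big|\E[\theta^\top\bar x_t]\big|
=\Big|\E\sum_i\frac{\Delta^2-\theta_i^2}2\,\bar x_{t,i}\,G_i\Big|
\le\frac{\Delta^2}2\E\|G\|\le4\pi\Delta^2\sqrt T=\frac r4 .
\]
Finally $\E\|\theta\|\ge\E\|\theta\|_1/\sqrt d=r/2$. By \eqref{eq:split}, $\E\rho_t\ge r/4$ in every round.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $p$ be the probability of a discovery. Modify the learner so that, from the first round in which it would play a discovery, it plays $(1,a^*,0)$ instead. In these rounds the modified learner has $\rho_t=\|\theta\|$, while the original one has $\rho_t\ge\|\theta\|-rL$. By Lemma~\ref{lem:nodiscovery}, the original learner has
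\[
\E\sum_t\rho_t\ge rT\Big(\frac14-Lp\Big).
\]
The left side is at most its regret, and $d\sqrt T/500<rT/8$. Hence $p\ge1/(8L)$.
\end{proof}

\section{Hiding the Spikes from an Oracle}\label{sec:oracle}

In this section each label receives one random frame. There are many more labels than bits of preprocessing, so a typical label gets no help from them. To make this precise we run many copies of the learner and guess the preprocessed string, a standard device in time-space lower bounds (see e.g.\ \cite{CGLQ20}).

Let $d,k,T$ be as in Theorem~\ref{thm:oracle}, and set $n=2k$ and $L=\sqrt{d/(8k)}$. Let $\V_a=\{V_a\}$, where the $V_a$ are independent uniformly random frames. By Lemma~\ref{lem:cap}, a fixed vector hits $V_a$ with probability at most
\[
\delta=2de^{-4k}.
\]
Put $N=2^{2k+1}$. Since $d^4\le2^k$ and $k\ge4$, we have $2N\delta\le2^{-k}$. A \emph{probe} is a vector $w\in\reals^d$, and its answer reveals all pairs $(a,V_a)$ such that $w$ hits $V_a$.

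\begin{lemma}\label{lem:probe}
Fix $J$ distinct labels. An algorithm that has no prior information on the frames and makes at most $N$ adaptive probes reveals all of these labels with probability at most $2^{-kJ}$.
\end{lemma}
\begin{proof}
We may assume that the algorithm is deterministic. Given the answers so far, the unrevealed frames are independent. Each is uniform conditioned on not being hit by the earlier probes, which is an event of probability at least $1-N\delta\ge1/2$. So the next probe reveals any $j$ specified unrevealed labels with probability at most $(2\delta)^j$. If we specify for each of the $J$ labels the probe that first reveals it, that outcome has probability at most $(2\delta)^J$. There are at most $N^J$ such specifications.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
The family consists of all spiked sets with the parameters above and one frame per label. In Theorem~\ref{thm:upper} we have $M=4^k$, $\Lambda=O(k)$ and $d/L=\sqrt{8dk}$. This proves the first claim.

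Fix a $2^k$-bounded learner. In a \emph{trial} we draw a uniform label $a^*$ and run the learner against the test losses for $a^*$. The trial \emph{succeeds} if some played vector $x_t$ hits $V_{a^*}$. Let $p_\K$ be the success probability for a given set $\K$, and let $p=\E p_\K$.

Run $Q=2^k$ independent trials on the same random set. They all succeed with probability $\E p_\K^Q\ge p^Q$. The preprocessed string takes at most $2^Q$ values. Hence there is one fixed string such that, if it is supplied regardless of $\K$, all trials succeed with probability at least $(p/2)^Q$. Here we stop any trial that exceeds its $Q$ oracle calls.

With the string fixed, the whole experiment can be carried out with probes. By Lemma~\ref{lem:opt}, each oracle call takes one probe. We also probe every played vector $x_t$. This makes at most $Q(Q+T)\le N$ probes, and every successful trial has its label revealed. Let $J$ be the number of distinct labels drawn. By Lemma~\ref{lem:probe}, all trials succeed with probability at most $\E2^{-kJ}$. Given the earlier labels, each label repeats one of them with probability at most $Q/2^n=2^{-k}$. Therefore
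\[
(p/2)^Q\le\E2^{-kJ}\le(2^{-k}+2^{-k})^Q,
\]
and so $p\le4\cdot2^{-k}\le4/d^4<1/(8L)$.

By Lemma~\ref{lem:discovery}, there are a set $\K$ and a label $a^*$ for which a discovery has probability less than $1/(8L)$. Since $(ndL^2)^2=d^4/16\le T$, Theorem~\ref{thm:lower} shows that the regret on $\K$ exceeds $d\sqrt T/500\ge D\sqrt T/1000$.
\end{proof}

\section{Hiding the Spikes in Explicit Sets}\label{sec:explicit}

We replace the random frames by frames that encode solutions of a search problem. Any vector that hits such a frame can be decoded. This single fact makes optimization easy, by Lemma~\ref{lem:opt}, and discovery hard, by Lemma~\ref{lem:discovery}.

We use the following conventions on precision. Linear optimization is performed to any requested number of bits. A polynomial-time learner plays rational points of $\K$ and reads polynomially many binary digits of each observed loss. Since the noise $\xi_t$ has bounded density, its interaction with the test losses can be simulated in polynomial time, up to exponentially small total variation distance.

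Fix $\eps\in(0,1/4)$ and a length $m\ge1$. Let $q$ be the least power of two with $q\ge(3m)^{1/\eps}$, and set
\[
d=q^2,\qquad L=\frac{\sqrt q}{3m}.
\]
Then $3m\le d^{\eps/2}$ and $d^{1/4-\eps/2}\le L\le d^{1/4}$. Index the coordinates of $\reals^d$ by $\F_q\times\F_q$. For $\sigma\in\{0,1\}^m$ let $f_\sigma(t)=\sum_{i=1}^m\sigma_it^i$. Let $V_\sigma$ consist of the vectors
\[
v_{\sigma,\chi,b}=\frac1{\sqrt q}\sum_{t\in\F_q}\chi(t)\,e_{(t,f_\sigma(t)+b)},
\]
where $b\in\F_q$ and $\chi:\F_q\to\{\pm1\}$ ranges over the $q$ additive characters. Different values of $b$ give disjoint supports, and different characters are orthogonal. So $V_\sigma$ is a frame.

\begin{lemma}\label{lem:decode}
Given a rational vector $w$, one can list in polynomial time all $\sigma$ such that $w$ hits $V_\sigma$.
\end{lemma}
\begin{proof}
Assume $w\ne0$, and let $W(t,b)=\lfloor q|w(t,b)|/\|w\|\rfloor$. Then $\sum W(t,b)^2\le q^2$. If $L|v_{\sigma,\chi,b}^\top w|\ge\|w\|$, then $\sum_t|w(t,f_\sigma(t)+b)|\ge3m\|w\|$, and so
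\[
\sum_tW(t,f_\sigma(t)+b)\ge3mq-q>q\sqrt m .
\]
The polynomial $f_\sigma+b$ is therefore on the list produced by Theorem~\ref{thm:gs}. Read the candidates for $\sigma$ from the non-constant coefficients, and test each candidate directly.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
Identify the instances of length $n$ with the labels. By padding, assume that each pair $\sigma=(a,s)$ of an instance and a solution is a string of length $m$, where $n\le m\le\mathrm{poly}(n)$. Let $\K_n$ be the spiked set with
\[
\V_a=\{V_{(a,s)}:s\text{ is a solution of }a\}.
\]

To optimize $(c_0,c,w)$, list the strings $(a,s)$ whose frames are hit by $w$, keep those in which $s$ solves $a$, and apply Lemma~\ref{lem:opt}. This proves the first claim.

The problem is total, so $\K_n$ is complete. We have $M\le2^m$, so for $T\ge D$ Theorem~\ref{thm:upper} gives
\[
R_T(\K_n)=O\Big(d^{3/4+\eps/2}\sqrt{(m+\log T)T}\Big)=O\Big(D^{3/4+\eps}\sqrt{T\log T}\Big).
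\]

For the third claim, note that $nL^2\le\sqrt d$, so $T=D^3\ge(ndL^2)^2$. Given an instance $a^*$, run the learner against the test losses for $a^*$, and apply Lemma~\ref{lem:decode} to each played vector $x_t$. By Theorem~\ref{thm:lower} and Lemma~\ref{lem:discovery}, with probability at least $1/(8L)$ one of the lists contains a pair $(a^*,s)$ in which $s$ solves $a^*$. Repeating $O(L)$ times finds a solution with probability at least $2/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:np}]
Let $\varphi$ be a Boolean formula. By adding unused variables, assume that it has $m$ variables and size at most $m$. Use the frames above with $\eps/2$ in place of $\eps$. Take $n=1$, and give both labels the frames $\{V_\sigma:\varphi(\sigma)=1\}$. As before, Lemmas~\ref{lem:opt} and~\ref{lem:decode} provide a polynomial-time optimization program for the resulting set $\K_\varphi$.

If $\varphi$ is satisfiable, then $\K_\varphi$ is complete and $R_T(\K_\varphi)=O(D^{3/4+\eps/2}\sqrt{T\log T})$. If not, there are no discoveries, and $R_T(\K_\varphi)\ge D\sqrt T/1000$ by Theorem~\ref{thm:lower}. For large $m$ the ratio of these bounds exceeds $D^{1/4-\eps}$, which proves the first claim.

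For large $m$ and satisfiable $\varphi$, a learner as in the second claim has regret at most $D\sqrt T/1000$. The procedure of the previous proof then finds a satisfying assignment with probability at least $2/3$, so $\mathrm{NP}=\mathrm{RP}$.
\end{proof}

A single fiber already obstructs the computation of volumetric spanners.

\begin{corollary}\label{cor:spanner}
Consider symmetric convex bodies in $\reals^d$.
\begin{enumerate}
\item If $4\log_2d\le k\le d/8$, then no algorithm making $2^k$ linear optimization queries finds, for every body and with probability $1/2$, a volumetric spanner with fewer than $d^2/(8k)$ points.
\item Fix $\eps\in(0,1/4)$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm finds a volumetric spanner with fewer than $d^{3/2-\eps}$ points for every body presented by a polynomial-time optimization program.
\end{enumerate}
\end{corollary}
\begin{proof}
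Let $S$ be a volumetric spanner of a fiber that contains the spikes of a frame $V$. Since $Lv\in\mE(S)$, we have $\sum_{x\in S}(x^\top v)^2\ge L^2$ for every $v\in V$. Summing gives $\sum_{x\in S}\|x\|^2\ge dL^2$. So if $|S|<dL^2$, some point of $S$ lies outside $\ball$, and this point hits one of the frames of the fiber.

For the first claim, take a fiber from Section~\ref{sec:oracle}, probe the queries and the points of $S$, and apply Lemma~\ref{lem:probe} with $J=1$. For the second, take the fiber with frames $\{V_\sigma:\varphi(\sigma)=1\}$, and decode the points of $S$ by Lemma~\ref{lem:decode}.
\end{proof}

Repeating each point of an approximate barycentric spanner $O(d)$ times gives a volumetric spanner with $O(d^2)$ points. With polynomially many oracle calls, this is optimal up to a factor of $O(\log d)$. The first claim, with one more logarithm lost, also follows from the rounding lower bound noted in \cite{ERRS26}.

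\paragraph{Discussion:}
The exponent in Theorems~\ref{thm:explicit} and~\ref{thm:np} is limited only by Lemma~\ref{lem:decode}. Frames that could be decoded efficiently with $L=d^{1/2-\eps}$ would give the full gap of Theorem~\ref{thm:oracle} by the same proofs. Our sets are also built for the purpose, and we do not know whether a polynomial gap occurs for polytopes described by polynomially many inequalities.

Algorithm~\ref{alg:main} uses two kinds of exploration basis. One volumetric spanner keeps its estimates bounded, while their variance is controlled by a separate basis for each fiber. Theorem~\ref{thm:oracle} shows that the second kind cannot be replaced by any basis of polynomial bit size chosen in advance.

\appendix

\section{A lower bound for every set in a hyperplane}\label{app:lower}

The following standard change-of-measure argument shows that the gap in Theorem~\ref{thm:oracle} is maximal up to logarithms.

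\begin{lemma}
Let $\K$ be a compact set that spans $\reals^D$, and suppose that some vector $e$ has $e^\top y=1$ for all $y\in\K$. If $T\ge D\ge4$, then $R_T(\K)=\Omega(\sqrt{DT/\log T})$.
\end{lemma}
\begin{proof}
Let $\xi_t$ be independent centered Gaussians of variance $s^2=1/(32\log T)$. With probability at least $1-2/T^3\ge31/32$ they all lie in $[-1/2,1/2]$. Fix a learner, and extend it arbitrarily to observations outside $[-1,1]$. Let $P_0$ be the law of its actions and observations under the losses $\xi_te$, and let $\Sigma=\frac1T\E_{P_0}\sum_ty_ty_t^\top$.

There is a vector $\ell$ with $\max_{y\in\K}|\ell^\top y|=1$ and $\ell^\top\Sigma\ell\le1/D$. If $\Sigma$ is singular, take $\ell$ in its kernel. Otherwise $y_t^\top\Sigma^{-1}y_t$ has average $D$, so some $y\in\K$ has $y^\top\Sigma^{-1}y\ge D$, and a multiple of $\Sigma^{-1}y$ will do. Some point of $\K$ then has $|\ell^\top y|\le1/2$, so the range of $\ell$ on $\K$ has length at least $1/2$.

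Put $\kappa=\frac s2\sqrt{D/T}\le1/2$, and let $P_\pm$ be the laws under the losses $\xi_te\pm\kappa\ell$. By the chain rule,
\[
\mathrm{KL}(P_0\,\|\,P_\pm)=\frac{T\kappa^2\,\ell^\top\Sigma\ell}{2s^2}\le\frac18 ,
\]
so by Pinsker's inequality the total variation distances are at most $1/4$.

For every sequence of actions, the excess losses over the best fixed action under the two signs are non-negative and sum to at least $\kappa T/2$. For one of the signs, therefore, the excess is at least $\kappa T/4$ with probability at least $1/2$ under $P_0$, and hence with probability at least $1/4$ under the law for that sign. Conditioning on $\max_t|\xi_t|\le1/2$ gives a distribution over legal loss sequences with expected excess at least $(1/4-1/32)\kappa T/4$.
\end{proof}

\end{document}
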